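# τ-Ratio Fair k-Median Revisited – A Constant-Factor Algorithm for Any Number of Clusters and Groups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clustering is $\boldsymbol\tau$-ratio fair if each of its $k$ clusters receives at least a prescribed fraction of every protected group. For the $k$-median objective in a finite metric with disjoint groups, we give a randomized algorithm that runs in expected polynomial time and returns such a clustering, whenever one exists, at cost within an absolute constant factor of the optimum. The constant is large, but it is independent of $k$, of $\boldsymbol\tau$ and of the number of groups. No constraint is violated. The main tool is a rounding theorem that preserves, up to a constant factor, a weighted sum of arbitrarily many transportation costs with integer demands.

## KEYWORDS

Clustering; Group Fairness; $k$-Median; Approximation Algorithms

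## 1 INTRODUCTION

A company dividing its staff among offices wants short journeys, and it also wants every protected group to be present in every office. Chierichetti et al. [8] formalized such requirements through Balance, and Bera et al. [5] through bounds on each group's share of a cluster. These notions control proportions but not sizes. Gupta et al. [15] therefore proposed $\boldsymbol\tau$-ratio fairness, in which each of exactly $k$ clusters receives at least a $\tau_a$ fraction of group $a$. They state a ratio of $2^{k-1}(\alpha+2)$ for their round-robin algorithm FRAC$_{OE}$, where $\alpha$ is the ratio for unconstrained clustering. They conjecture that the dependence on $k$ can be replaced by a constant [14].

There are two obstacles to a constant ratio. First, clusters cannot be merged, so one cannot simply keep the unconstrained centers. Take $n-1$ points at $0$ and one at $1$, with $n$ even, $k=2$ and $\tau=1/2$. A fair assignment to the centers $0,1$ costs at least $n/2-1$, while two centers at $0$ cost $1$. If fewer than $k$ clusters are allowed, constant ratios are known for $k$-median with one group [4] and for $k$-center with many groups [19]. With exactly $k$ clusters, the problem mirrors uniform capacitated $k$-median. The published polynomial-time algorithms we know for that problem lose $O(\log k)$ [1] or violate a constraint [9, 10, 18].

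Second, one set of centers must suit all groups at once. Tree embeddings can remove the dependence on the number of groups, as Vakilian [20] shows for pairwise fairness, but they again lose $O(\log k)$.

This paper overcomes both obstacles for $k$-median (Theorem 1). We first replace each group by a distribution over *integer* transportation problems (Theorem 2). We then round one fractional set of centers against all these problems simultaneously, with a loss independent of their number (Theorem 3). Our algorithm is different from FRAC$_{OE}$, about which we make no claim.

We use several known ideas: round-or-cut [3, 18], moats and region growing [12, 17], small single-linkage components [9, 10], random thresholds and priorities [6, 16], random pivots [2], dependent rounding [11], and the pairing of Charikar and Li [7].

## 2 THE MODEL

Let $(V,d)$ be a finite rational metric with least positive distance $d_{\min}$ and diameter $\Delta$. The data points $X$ are located in $V$, possibly with repetitions, and are partitioned into groups $X_1,\dots,X_m$. Location $v$ may host at most $u_v$ centers, where $u_v\in\mathbb Z_{\ge0}$ and $\sum_vu_v\ge k$.

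A clustering places exactly $k$ centers and assigns every point to one of them. Its cost is the sum of the assignment distances. It is *$\boldsymbol\tau$-ratio fair* if every center receives at least $L_a=\lceil\tau_a|X_a|\rceil$ points of $X_a$, for all $a$. This is possible exactly when $kL_a\le|X_a|$ for all $a$, which we assume. OPT is the least fair cost. All hidden constants are absolute.

**Notation.** Vectors are indexed by $V$. We write $\xi(S)=\sum_{v\in S}\xi(v)$, and $\xi\equiv\xi'$ if $\xi-\xi'$ is an integer vector. The distance from a real $a$ to $\mathbb Z$ is $|a|_{\mathbb Z}$. Closed and open balls are $B$ and $B^\circ$, and $\delta S$ is the set of pairs leaving $S$. A flow $f$ has net inflow $\partial f$ and cost $c(f)=\sum_ed_e|f_e|$. We use $c(x)$ in the same way for edge weights $x$.

For $\pi\ge0$, let
$$N_\pi(\xi)=\max\{\langle\phi,\xi\rangle:\ \phi\text{ is 1-Lipschitz},\ 0\le\phi\le\pi\}.$$
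By duality, this is the cost of the cheapest *plan* that ships each unit of positive mass to its own unit of negative mass, or drops it at price $\pi$. We write $N$ when $\pi=\infty$. We define $\|\xi\|_\pi$ by the same maximum over $|\phi|\le\pi$. The function $N_\pi$ is monotone and sublinear. Also $N_\pi\le\|\cdot\|_\pi$, $\|\partial f\|_\pi\le c(f)$, and $N_{\beta\pi}\le\beta N_\pi$ for $\beta\ge1$.

Let $\nu_a$ count the points of $X_a$ at each location, and put
$$G(z)=\sum_aN(L_az-\nu_a)+\sum_{j\in X}N(\mathbf 1_j-z).$$

**Lemma 1.** *For an integer vector $z$ of $k$ centers, the best fair assignment costs between $G(z)/2$ and $G(z)$.*

*Proof.* Each of the two sums is at most the cost of any fair assignment. Conversely, integral optimal plans give each center $L_a$ distinct points of each group. Send all other points to their nearest centers. ∎

Call $\mu\ge0$ *$\pi$-thin* if $\mu(B^\circ(v,\pi(v)))\le1/4$ for all $v$. For thin vectors, working modulo 1 saves only a constant factor.

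**Lemma 2.** *If $\mu$ is $\pi$-thin, $\nu\ge0$ and $\mu-\nu\equiv e$, then $N_\pi(\mu-\nu)\le3\|e\|_\pi$.*

*Proof.* Take any real vector $\xi$. The maximizers for $N_\pi(\xi)$ are closed under pointwise minimum, so there is a least one, $\phi$. Put $\psi_p=(\phi-d(p,\cdot))^+$.

Let $U=\{\psi_p>s\}$ with $s\ge0$. Then $\phi>0$ on $U$, and $\phi(w)-\phi(u)<d(u,w)$ for $u\in U$, $w\notin U$. These properties survive unions and intersections, and they allow $\phi$ to be lowered slightly on $U$. Hence
$$\xi(U)>0\ \text{ for every nonempty }U\text{ built from such sets by unions and intersections.}\tag{1}$$

Next suppose that $\omega\ge0$ has mass at most $\gamma$ in each $B^\circ(v,\pi(v))$. Each $\psi_p$ is 2-Lipschitz, and $\psi_p(v)>0$ forces $d(p,v)<\pi(v)$. So $\frac1{2\gamma}\sum_p\omega(p)\psi_p$ is feasible for $N_\pi$, and
$$\sum_p\omega(p)\langle\psi_p,\xi\rangle\le2\gamma N_\pi(\xi).\tag{2}$$

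Now let $\xi$ be the integer vector $\mu-\nu-e$. By (1), $\xi(\{\psi_p>s\})\ge1$ for $s<\phi(p)$, so $\langle\psi_p,\xi\rangle\ge\phi(p)$. Then (2) gives $\langle\phi,\mu\rangle\le N_\pi(\xi)/2$. Therefore
$$N_\pi(\xi)\le2N_\pi(\xi-\mu)\le2N_\pi(-e).$$
Finally, $N_\pi(\mu-\nu)\le N_\pi(\xi)+N_\pi(e)$. ∎

**Terminals.** Fix $\vartheta=1/56$. For $\ell\ge0$ with $\ell(V)\ge\vartheta$, the *depth* of $v$ is the least $r$ with $\ell(B(v,r))\ge\vartheta$. Depth is 1-Lipschitz. Scan these balls by increasing radius, keeping each one that is disjoint from those already kept. The centers of the kept balls are the *terminals* of $\ell$. A point of depth $r$ is within $2r$ of a terminal of depth at most $r$.

**Cycle rounding.** A circulation can be rounded to multiples of $\kappa$ by repeatedly making a mean-zero push around a cycle of unrounded arcs, as in [11]. Every arc keeps its expectation and ends at an adjacent multiple of $\kappa$. Its error $\varepsilon$, the old value minus the new one, satisfies:

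- $|\varepsilon|\le\kappa$;
- $\mathbb E|\varepsilon|\le2\operatorname{dist}(\text{value},\kappa\mathbb Z)$;
- $\varepsilon\le\text{value}$, if the value is nonnegative.

By flow integrality and Carathéodory's theorem, such a distribution can also be listed explicitly. The sums of a vector over a laminar family are the arc values of a tree, so they can be rounded in this way.

## 3 PROPOSED ALGORITHM: FCIS

We call the algorithm **F**air **C**lustering by **I**nteger **S**cenarios (FCIS). It appears as Algorithm 1, and its rounding step as Algorithm 2.

**Theorem 1.** *For every feasible instance with disjoint groups, and all $k$, $m$ and $\boldsymbol\tau$, FCIS runs in expected polynomial time and returns a $\boldsymbol\tau$-ratio fair clustering with exactly $k$ clusters and $k$-median cost $O(1)\cdot\mathrm{OPT}$.*

A nonnegative pair $(x^*,\ell^*)$ is *exact* for a vector $D$ if $D+\ell^*+\partial g^*\equiv0$ for some flow with $|g^*|\le x^*$. A *cut* for $(x,\ell)$ is a linear inequality that all exact pairs satisfy and $(x,\ell)$ violates. Section 4 proves the next two theorems.

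**Theorem 2.** *Let $y=D+\ell+\partial g$, where $\ell\ge0$, $|g|\le x$, $c(x)\le t$ and $t>0$. Suppose $\ell\ge1$ at 56 points. In polynomial time one can find a cut, or list a distribution of integer vectors $\hat D$ with $\hat D(V)<y(V)$ such that*
$$\mathbb E\,N(\hat D-y)=O(t),\qquad N(D-z)\le\mathbb E\,N(\hat D-z)+O(t)\ \text{ for all }z.$$

**Theorem 3.** *Let $y(V)$ be an integer. Let $D_b$ be integer vectors, called scenarios, with $D_b(V)<y(V)$ and weights $w_b>0$. Put $F(z)=\sum_bw_bN(D_b-z)$. Let $\mathcal L$ be a laminar family containing $V$ and all singletons. In expected polynomial time one can sample an integer vector $Z$ with*
$$\mathbb EZ=y,\qquad Z(S)\in\{\lfloor y(S)\rfloor,\lceil y(S)\rceil\}\ \ (S\in\mathcal L),\qquad\mathbb EF(Z)=O(F(y)).$$

To apply them, add 56 dummy locations with $u_v=0$, each at distance $\Delta$ from every other location. For each group with $L_a>0$, let $D_a$ equal $-\nu_a/L_a$ on the original locations and $-1$ on the dummies. The group's term in $G(z)$ then equals $L_aN(D_a+z)$, because a shipment to a dummy can be redirected to unused points at no greater cost. For a budget $B$, let LP($B$) be
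$$0\le y\le u,\quad y(V)=k,\quad -y=D_a+\ell_a+\partial g_a,\quad|g_a|\le x_a,\quad\ell_a\ge0,$$
$$\ell_a=1\text{ on the dummies},\qquad\sum_aL_ac(x_a)+\sum_{j\in X}N(\mathbf 1_j-y)\le B.$$

**Algorithm 1: FCIS**

```
for B = d_min/C, 2d_min/C, 4d_min/C, ...       (C a large constant)
    Run the ellipsoid method on LP(B), adding cuts from Theorem 2.
    Leave the loop at the first point of LP(B) where no group gives a cut.
Weight each scenario of group a by L_a times its probability.
repeat  Z ← −JointRounding(−y)  until  G(Z) ≤ CB/2
return Z and the assignment of Lemma 1
```

**Algorithm 2: JointRounding($y$)**

```
Round y to multiples of κ = 2^(−15) by Lemma 7.
for γ = κ, 2κ, ..., 1/2
    Round y/(2γ) against the scenarios D_b/(2γ) by Lemma 8.
    Let y be 2γ times the result.
return y
```

**Convergence.** If $B\ge2\,\mathrm{OPT}$, an optimal clustering gives a point of LP($B$) that has polynomial bit size and consists of exact pairs. Until it succeeds, our procedure is a separation oracle for the polytope consisting of this single point. The ellipsoid method finds a point of such a polytope in polynomial time [13], so the procedure succeeds within that time. A run that exceeds this time bound is abandoned.

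*Proof of Theorem 1.* Apply Theorem 2 to $-y$ with $t=c(x_a)+B/(mL_a)$ for each group. Theorem 3 then bounds the expectation of the first sum in $G(Z)$ by $O(B)$. It also gives $0\le Z\le u$ and $Z(V)=k$.

We choose $\mathcal L$ to control the second sum, following [7]. Put
$$a_j=N(\mathbf 1_j-y)=\int_0^\infty(1-y(B(j,s)))^+ds,$$
so that $y(B(j,2a_j))\ge1/2$. Scan the data points by increasing $a_j$, keeping $j$ unless a kept point lies within $4a_j$. For kept $j$, let $b_j>2a_j$ be half the distance to the nearest other kept point, or $\infty$ if there is none. Put the balls $B(j,s)$ with $s<b_j$ in $\mathcal L$. Pair the kept points greedily by distance, and add $B^\circ(j,b_j)\cup B^\circ(j',b_{j'})$ for each pair. Each such union receives a center.

Either $j$ or its nearest kept point belongs to a pair of length at most $2b_j$. So there is always a center within $5b_j$ of $j$. For $s<b_j$, the ball $B(j,s)$ has no center with probability $(1-y(B(j,s)))^+$. Thus a kept point pays at most $5a_j$ in expectation, and any point pays at most $9a_j$.

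Hence $\mathbb EG(Z)\le CB/4$ for large $C$, and at most two repetitions are expected. If $\mathrm{OPT}>0$, then $B\le4\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, the first budget succeeds and $G(Z)<d_{\min}$, so $G(Z)=0$. ∎

## 4 THEORETICAL RESULTS

Whenever a proof applies to $(x,\ell)$ an inequality that is valid for exact pairs, the algorithm tests it and returns it as a cut if it fails. Only polynomially many tests occur.

### 4.1 Finding one integer vector

**Lemma 3.** *Let $x,\ell\ge0$, $c(x)\le t$ and $t>0$, and suppose $\ell\ge1$ at some point. In polynomial time one can find a cut, or a flow $f$ and a vector $\rho$ with*
$$D+\rho+\partial f\equiv0,\qquad|\rho|\le7\ell,\qquad c(f)=O(t).$$

*Proof.* **Contraction.** View each pair $e$ as a segment of length $d_e$ with volume $x_e$ per unit length. We contract balls in this graph and delete loops. A node inherits the sums of $D$ and $\ell$ over its points.

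Each node $v$ has a scale $s_v$ and is active or passive. Initially all nodes are active, with scale $s_0=\min(d_{\min},t/|V|)$. Let $\theta=10^{-5}$. For $s=100s_0,100^2s_0,\dots$, run the following phase.

1. Call a passive node $v$ *dense* if $\operatorname{vol}B(v,s)\ge\theta s$. The *seeds* are the active nodes together with a maximal set of dense nodes at pairwise distances above $2s$.
2. Start with each seed as a tree. While two trees have nodes within $20s$, join the two closest trees by a shortest path.
3. For each tree with node set $Q$, put $\omega_Q=\operatorname{vol}B(Q,10s)$. These balls are disjoint. Let $r$ be the least maximizer of $\operatorname{vol}B(Q,r)-2\omega_Qr/s$ on $[3s,10s]$. Contract $B(Q,r)$ to a node $S$ of scale $s$. Make it active exactly when $\omega_Q\ge\theta s$.

Stop after the first phase with $s>\max(t/\theta,\Delta)$. All nodes are then passive. The choice of $r$ gives $r\le3.5s$ and, for $r'\le6s$,
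$$\operatorname{vol}\big(B(Q,r+r')\setminus B(Q,r)\big)\le2\omega_Qr'/s,\qquad x(\delta S)\le2\omega_Q/s.\tag{3}$$

Summing over all trees and all nodes that ever exist,
$$\sum_Q\big(\omega_Q+s\cdot\#\text{seeds}(Q)\big)+\sum_vs_v\big(1+x(\delta v)\big)=O(t).\tag{4}$$
Indeed, if $S$ is active, then the volume counted by $\omega_Q$ has disappeared by the end of the next phase. So these $\omega_Q$ sum to at most $2t$. A dense seed is paid for by its own ball, which lies inside such a volume. An active seed has scale $s/100$, which equals $s_0$ or is at most $1/\theta$ times the volume that created it. If $S$ is passive, then $\omega_Q<\theta s$. The second sum follows from (3) and the choice of $s_0$.

**Sparsity.** Let $B^-$ denote balls in the graph with its active nodes removed, keeping the segments that lead to them. After the phase of scale $s$,
$$\operatorname{vol}B^-(v,r')\le100\theta r'\quad\text{for all passive }v\text{ and }r'\le s.\tag{5}$$
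If the ball contains a new passive node, it lies within $2r'$ of that node, and (3) bounds its volume by $4\theta r'$. Otherwise it lies in the corresponding ball of the previous graph. For $r'\le s/100$, use induction. For larger $r'$, use the fact that $v$ was not dense, since all dense nodes were contracted.

**Routing among passive nodes.** Consider the graph after the phase of scale $s$. Let $\bar D\equiv D$ have entries in $[-\frac12,\frac12]$. Choose $|f^\circ|\le6x$ and $|\rho^\circ|\le6\ell$ to minimize $\sum|\sigma(v)|$ over passive nodes, where $\sigma=\bar D+\rho^\circ+\partial f^\circ$. On active nodes put $\sigma=\rho^\circ=0$. We show that, for any given node set $A$,
$$\tfrac s2\,|\sigma|(A)\le84\operatorname{vol}B(A,s/2).\tag{6}$$

Let $U$ be the set of nodes reachable from $\{\sigma>0\}$ along edges whose flow can still be increased. By minimality, all nodes of $U$ are passive and have $\sigma\ge0$ and $\rho^\circ=-6\ell$. Every edge leaving $U$ carries $6x$ outward. Let $\gamma(v)$ be $\ell(v)$ plus the weight of the edges from $v$ that leave $U$. On $U$ we have
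$$\mu:=\sigma+6\gamma=\bar D+\partial(f^\circ|_{E(U)}).$$

Use the distance $d^-$ underlying $B^-$, truncated at a large finite value. Let $\pi$ be 1-Lipschitz and such that $\mu$ is $\pi$-thin. For $e=uv$, put $d^\pi_e=\min(\operatorname{length}(e),\pi(u)+\pi(v))$. By Lemma 2, every exact pair satisfies
$$\langle\pi,\mu\rangle\le3\sum_{e\in E(U)}d^\pi_e\big(|f^\circ_e|+x^*_e\big)+3\langle\pi,\gamma^*\rangle,$$
where $\gamma^*$ is defined from $(x^*,\ell^*)$. Since $\gamma\le\mu/6$, at $(x,\ell)$ this gives
$$\langle\pi,\mu\rangle\le42\sum_{e\in E(U)}d^\pi_ex_e.\tag{7}$$

The inequality $|\bar D(v)|\le x(\delta v)+\ell(v)$ is also valid, and $x(\delta v)\le100\theta$ by (5). Hence $\mu(v)\le\mu(v)/6+700\theta$, so $\mu(v)<1/4$.

Suppose some closed ball centered in $U$, of radius $r\le s/2$, has $\mu$-mass above $1/4$. Take the least such $r$, with center $v$. Then $r>0$, and (7) applies to $\pi=\min(r,(2r-d^-(v,\cdot))^+)$. It gives
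$$r/4<42\operatorname{vol}B^-(v,2r)\le8400\theta r,$$
a contradiction. So (7) applies to $\pi=(s/2-d^-(\cdot,A\cap U))^+$ and yields $\frac s2\sigma^+(A)\le42\operatorname{vol}B(A,s/2)$. The negative part is symmetric. This proves (6).

**Undoing the contractions.** A *solution* in any of our graphs is a pair $(f,\rho)$ with $D+\rho+\partial f\equiv0$ and $|\rho|\le7\ell$. Its *price* is
$$\sum_{e=uv}\big(\operatorname{length}(e)+10s_u+10s_v\big)\,|f_e|_{\mathbb Z}.$$

We use the following observation, measuring all sizes by $|\cdot|_{\mathbb Z}$. Route defects of total size $\beta$ to the root of a tree. Let the *loss* at a node be the total size of its defect and incoming flows, minus the size of its outgoing flow. Losses are nonnegative and sum to at most $\beta$. The flows incident to a node have total size at most 1 plus its loss. So the scale terms of the price are at most
$$10\sum s_v+10\beta\max s_v.\tag{8}$$

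In the last graph, take $(f^\circ,\rho^\circ)$. Route $\sigma$ along a shortest-path tree to a node with $\ell\ge1$, and adjust $\rho$ there by at most $1/2$. By (4), (6) and (8), this solution has price $O(t)$.

Now undo the contraction of a node $S$ of scale $s$. Let $\zeta$ be the total size of the flow on $\delta S$. Removing $S$ releases $10s\zeta$ from the price. Keeping these flows on the restored edges adds at most $3.6s\zeta$. On the edges inside $S$, use the flow $f^\circ$ of the earlier graph. (In the initial graph, $f^\circ,\rho^\circ,\sigma$ are zero.)

If $\ell(S)\le1$, distribute $\rho(S)$ in proportion to $\ell$. Otherwise use $\rho^\circ$, and distribute in proportion to $\ell$ a correction of size at most $1/2$ that restores $\rho(S)$ modulo 1. In both cases $|\rho|\le7\ell$ and $\sum_{v\in S}|\rho(v)-\rho^\circ(v)|\le13$.

The remaining defects inside $S$ have an integer sum, and their total size is
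$$\beta\le\zeta+6x(\delta S)+|\sigma|(S)+13+\#\text{seeds}(Q).$$
Route them along a shortest-path forest to $Q$, and then along the tree on $Q$. By (8), this has price at most $3.6s\beta+10s\cdot\#\text{seeds}(Q)+10\sum_{v\in S}s_v$.

The terms in $\zeta$ total $7.2s\zeta$ and are covered by the release. Each node and each edge is absorbed only once, and $s|\sigma|(S)=O(\omega_Q)$ by (6). So all other terms sum to $O(t)$ by (4). In the original graph, reduce each $f_e$ modulo 1. ∎

The next lemma makes $\rho$ nonnegative.

**Lemma 4.** *In the setting of Lemma 3, suppose $\ell(B^\circ(v,\pi(v)))\le\vartheta$ for all $v$. One can find a cut, or $f,\rho,\sigma$ with*
$$D+\rho-\sigma+\partial f\equiv0,\qquad0\le\rho\le7\ell,\qquad\sigma\ge0,\qquad c(f)+\langle\pi,\sigma\rangle=O(t).$$

*Proof.* Take $(f,\rho)$ from Lemma 3 and put $\xi=-\rho$. It suffices to prove $N_\pi(\xi)=O(t)$. We can then add an optimal plan to $f$ and let $\sigma$ be the dropped mass.

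Define $\phi$ and $\psi_p$ for $\xi$ as in Lemma 2, and put $\Gamma_p=\langle\psi_p,\xi\rangle\ge0$. Consider an exact pair. By increasing radius, greedily choose disjoint balls of $\ell^*$-mass at least $1/8$. Let $Y$ contain a point of least $\Gamma_p$ from each. Then $\sum_{p\in Y}\Gamma_p\le8\langle\Gamma,\ell^*\rangle$.

Every ball $B^\circ(v,d(v,Y)/3)$ has $\ell^*$-mass below $1/8$. So $\xi^++\ell^*$ is $\pi'$-thin for $\pi'=\min(\pi,d(\cdot,Y)/3)$. Let $\phi_Y=\min(\phi,d(\cdot,Y))$. Since $\xi+\ell^*\equiv\partial(f-g^*)$, Lemma 2 gives
$$\langle\phi_Y,\xi\rangle\le3N_{\pi'}(\xi+\ell^*)\le9(c(f)+c(x^*)).$$
Also $\phi-\phi_Y=\max_{p\in Y}\psi_p$. Applying (1) to level sets gives $\langle\phi-\phi_Y,\xi\rangle\le\sum_{p\in Y}\Gamma_p$. Thus
$$N_\pi(\xi)\le9(c(f)+c(x^*))+8\langle\Gamma,\ell^*\rangle$$
is valid for exact pairs. At $(x,\ell)$, the last term is at most $\frac27N_\pi(\xi)$ by (2). ∎

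### 4.2 Integer scenarios

*Proof of Theorem 2.* Let $T$ be the terminals of $\ell$. There are at least $M=56$ of them. Apply Lemma 4 with $\pi=d(\cdot,T)/2$. Move $\sigma$ to the nearest terminals, and add integers to $\rho$ there to make it nonnegative. Now $D+\rho+\partial f\equiv0$, and $\rho$ is $\pi$-thin.

By Lemma 2, the convex inequality $N_\pi(\rho-\ell)\le3(c(f)+c(x))$ is valid for exact pairs. If it fails, a maximizing $\phi$ gives a cut. Otherwise move $\rho$ by an optimal plan, sending dropped mass to the nearest terminals. We obtain
$$z_0:=D+\rho+\partial f\in\mathbb Z^V,\qquad c(f)=O(t),\qquad\rho\ge0,\qquad\rho\le\ell\text{ outside }T.$$

**A laminar family.** At level $\lambda>0$, join terminals at distance below $2\lambda$. Each component defines a *moat*, consisting of the points at distance below $\lambda$ from it. The moats of one level are disjoint, and all moats together are laminar.

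Call a moat *small* if it has fewer than $M$ terminals. Its diameter is then at most $2M\lambda$. For a terminal $u$, let $\lambda(u)$ be the last level at which its moat is small, and call that moat a *block*. Blocks are disjoint, and the terminals of a block $P$ share one value $\lambda_P$.

There are $M$ terminals connected to $u$ by hops of length at most $2\lambda(u)$, with their balls inside $B(u,2M\lambda(u))$. So this ball has $\ell$-mass at least 1. A block meeting it has level at most $4M\lambda(u)$, since otherwise the block would contain all $M$ terminals. The *core* of $u$ is the union of this ball and the blocks meeting it. It lies in $B(u,A\lambda(u))$, where $A=10M^2$.

By increasing $\lambda(u)$, greedily choose terminals, called *hubs*, whose balls $B(u,2A\lambda(u))$ are disjoint. Every terminal $u$ has a hub $h$ with $\lambda(h)\le\lambda(u)$ and $d(u,h)\le4A\lambda(u)$. A block $P$ in the core of a hub $h$ has $\lambda_P\ge\lambda(h)/4$, since otherwise its own hub would lie in $B(h,2A\lambda(h))$.

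Append each remaining block to the core of its hub, in increasing order of $\lambda_P$. This gives a chain of sets for each hub. Our family consists of these chains, the small moats, the singletons and $V$. Every block $P$ lies in a member of diameter $O(\lambda_P)$ and $\ell$-mass at least 1.

**Rounding.** Round $\rho$ on this family to an integer vector $\hat\rho$, and put $\hat D=z_0-\hat\rho$. Then $\mathbb E\hat D=D+\partial f$, so convexity gives the second inequality of the theorem.

For the first, write $\hat D-y=\xi+\partial(f-g)$, where $\xi=\rho-\hat\rho-\ell$. The vector $\xi$ is positive only at terminals. Its sum is negative on every member of $\ell$-mass at least 1, including $V$.

Match positive to negative mass greedily, from the bottom of the family upward. Mass that stays unmatched in small moats up to level $\lambda$ travels $O(\lambda)$. Hence
$$N(\xi)\le O(1)\int_0^\infty\sum_{S\text{ small at level }\lambda}\xi(S)^+\,d\lambda.$$

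If $\gamma$ is the fractional part of $\rho(S)$, then $\mathbb E\,\xi(S)^+=(1-\gamma)(\gamma-\ell(S))^+$. Every exact pair satisfies
$$(1-\gamma)(\gamma-\ell^*(S))\le|\gamma-\ell^*(S)|_{\mathbb Z}\le(x^*+|f|)(\delta S).$$
Finally, a moat can contain $u$ and miss $v$ only when $d(u,T)<\lambda\le d(u,T)+d(u,v)$. Integration gives $\mathbb EN(\xi)=O(c(x)+c(f))=O(t)$. ∎

### 4.3 One description of $y$ for all scenarios

We turn to Theorem 3. Normalize $\sum_bw_b=1$. If $F(y)=0$, then $D_b\le y$ for all $b$, and any cycle rounding works. So assume $F(y)>0$.

Optimal plans give
$$y=D_b+\ell_b+\partial g_b,\qquad\ell_b\ge0,\qquad\ell_b(V)\ge1,\qquad\sum_bw_bc(g_b)=F(y).$$
Choose them half-integral if $y$ is. Let $\pi_b$ be the depth function of $\ell_b$. Below scale $\pi_b(v)$, scenario $b$ shows that $y$ is nearly integral around $v$. Above that scale it has spare capacity.

Let $K\ge2$ be a constant, fixed in Lemma 6. Let $R_i(v)$ be the least $r\ge0$ such that the scenarios with $\pi_b(v)>r$ have total weight at most $K^{-i}$. These functions are 1-Lipschitz and nondecreasing in $i$, with $R_0=0$. Let $I$ be least with $K^{-I}<\min_bw_b$. Put $R_{I+1}=\infty$ and $r_i=R_i/100$.

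Write $W(v,r)=\sum\{w_b:\pi_b(v)\ge r\}$. Then $W(v,R_i(v))>K^{-i}$ whenever $R_i(v)>0$.

**Lemma 5.** *There are numbers $B_i$ with $\sum_{i=1}^IK^{-i}B_i=O(F(y))$ such that, for each $i$, one can compute $p\ge0$, $\sigma$ and a flow $h$ with*
$$y\equiv p+\sigma+\partial h,\qquad p(B(v,4r_i(v)))\le\tfrac18\ \text{ for all }v,\qquad\mathbb E\big[c(h)+\langle r_i,|\sigma|\rangle\big]=O(B_i).$$
*The constants do not depend on $K$. If $y$ is half-integral, then $p=0$ and $\sigma,h$ are half-integral.*

*Proof.* Write $r=r_i$. A *patchwork* labels each point with $r>0$ by a scenario. At a point $v$ labelled $b$, it puts $p(v)=\ell_b(v)$. An edge of $g_b$ at $v$ is kept in $h$ if its other end is also labelled $b$. Otherwise its contribution goes into $\sigma(v)$. Where $r=0$, put $p=0$ and $\sigma=y$. Then $y\equiv p+\sigma+\partial h$. The patchwork costs $c(h)+\langle r,|\sigma|\rangle$.

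**A random patchwork.** Fix a probability vector $\beta$ on $\{r>0\}$. Give each point $v$ the value
$$\operatorname{val}(v)=\sum\{\beta_u:v\in B(u,4r(u))\}.$$
Scan the points with $r>0$ by decreasing value. Keep $q$ unless it is within $10r(q')$ of an already kept $q'$. Each ball $B(u,4r(u))$ contains at most one kept point, so the kept values sum to at most 1. For kept $q$, define
$$\chi_q(v)=\min\Big\{1,\ \Big(12-\tfrac{d(v,q)}{r(q)}\Big)^+,\ \min_{q'\text{ kept earlier}}\Big(\tfrac{d(v,q')}{r(q')}-10\Big)^+\Big\}.$$
For $r(v)>0$, these functions have three properties.

- The first kept $q$ with $d(v,q)\le11r(q)$, denoted $q(v)$, has $\chi_q(v)=1$.
- If $\chi_q(v)>0$, then $d(v,q)<12r(q)$ and $\operatorname{val}(v)\le\operatorname{val}(q)$.
- We have $|\chi_q(v)-\chi_q(v')|\le2d(v,v')/r(v)$, because $r$ is $\frac1{100}$-Lipschitz.

Call $b$ *eligible* at $q$ if $R_i(q)/4\le\pi_b(q)\le R_{i+1}(q)$. Give the scenarios independent exponential clocks of rates $w_b$, and let $b(q)$ be the earliest scenario eligible at $q$. Draw one threshold $\upsilon$ uniformly from $(0,1)$. Label $v$ by the earliest scenario in $\{b(q):\chi_q(v)>\upsilon\}$.

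Since $\pi_{b(q)}(q)\ge25r(q)$, every outcome satisfies
$$\sum_u\beta_u\,p(B(u,4r(u)))\le\sum_q\operatorname{val}(q)\,\ell_{b(q)}(\{\chi_q>0\})\le\vartheta.\tag{9}$$

**Its cost.** For $v$ to be labelled $b$, the scenario $b$ must be eligible at some $q$ with $d(v,q)<12r(q)$. By the Lipschitz bounds, this implies
$$0<R_i(v)\le10\pi_b(v),\qquad\pi_b(v)\le2R_{i+1}(v).\tag{10}$$
Also $b$ must be no later than $b(q(v))$. At $q=q(v)$, the eligible weight is at least
$$W(q,R_i(q)/4)-K^{-i-1}\ge\tfrac12W(q,R_i(q)/4)\ge\tfrac12W(v,R_i(v)/2).$$
So the clock condition has probability at most $2w_b/W(v,R_i(v)/2)$.

Given the clocks, the label of $v$ is $b$ exactly when $\upsilon$ lies between two maxima of functions $\chi_q$. Hence $v$ is labelled $b$ while $v'$ is not with probability at most $4d(v,v')/r(v)$. The expected cost is therefore at most
$$B_i:=F(y)+10\sum_{(b,v)\text{ satisfying (10)}}\frac{w_b}{W(v,R_i(v)/2)}\sum_{v'}d(v,v')|g_b(vv')|.$$

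Fix $(b,v)$. Among the indices $i$ satisfying (10), all but the first have $R_i(v)\in[\pi_b(v)/2,10\pi_b(v)]$. Divide them into $O(1)$ classes, in each of which $R_i(v)$ varies by a factor of at most 2. In a class with first index $i_0$, we have $W(v,R_i(v)/2)>K^{-i_0}$. Thus $\sum_iK^{-i}/W(v,R_i(v)/2)=O(1)$ over these indices, and $\sum_iK^{-i}B_i=O(F(y))$.

In the half-integral case $p=0$, because its entries are below $\vartheta$. We then output the random patchwork, for any $\beta$.

**The general case.** The bound $B_i$ does not depend on $\beta$. By (9) and the minimax theorem, some mixture of patchworks has expected cost at most $B_i$ and satisfies $\mathbb E\,p(B(v,4r(v)))\le\vartheta$ for every $v$. A basic such mixture has polynomial bit size.

Replace the points with $r=0$ by one new point $*$. Use the metric $d'(v,*)=r(v)$ and $d'(u,v)=\min(d(u,v),r(u)+r(v))$. Put $D=-y$ on $\{r>0\}$ and $D(*)=0$. Each patchwork gives an exact pair: route $\sigma$ from $*$, take $\ell^*=p$, and choose $\ell^*(*)\in[1,2)$ to make the value at $*$ integral. So a mixture of exact pairs satisfies
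$$c(x)\le B_i,\qquad\ell(*)\ge1,\qquad\ell(B(v,4r(v)))\le\vartheta\ \text{ whenever }r(v)>0,$$
where the balls are those of $d$.

Run the ellipsoid method on this system, with the cuts of Lemma 4 for $\pi=r$ and $\pi(*)=0$. It succeeds, as in Section 3. Take $p=\rho$, and absorb the dropped mass and the flows through $*$ into $\sigma$. ∎

We now combine these descriptions. Let $\lambda_0=\min(d_{\min},F(y)/|V|)/1000$ and $\lambda_j=100^j\lambda_0$. Let $J$ be the first index with $\lambda_J>20\Delta$. Call $v$ *low* for $b$ at level $j$ if $\lambda_j\le20\pi_b(v)$.

**Lemma 6.** *One can sample vectors $p_j\ge0$ and $\sigma_j$ for $0\le j\le J$, with $p_J=0$, and flows $f_j$ on pairs of length at most $\lambda_j$, such that*
$$y\equiv p_j+\sigma_j+\partial(f_1+\dots+f_j).$$
*Put $\alpha_j(v)=|\sigma_{j-1}(v)|+|\sigma_j(v)|+|p_j(v)-p_{j-1}(v)|+|f_j|(\delta v)$. There are vectors $q_b\ge0$ for which*
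$$\Theta_b:=N_{\pi_b}(q_b-\ell_b)+\sum_{j\ge1}\lambda_j\sum_{v\text{ low for }b\text{ at }j}\big[\alpha_j(v)+(p_j(v)-q_b(v))^+\big]$$
*satisfies $\sum_bw_b\mathbb E\Theta_b=O(F(y))$. If $y$ is half-integral, then $p_j=0$ and $\sigma_j,f_j$ are half-integral.*

*Proof.* **Stages.** Start with $p^{(0)}=0$ and $\sigma^{(0)}=y$. For $i=1,\dots,I$, we construct
$$y\equiv p^{(i)}+\sigma^{(i)}+\partial(f^{(1)}+\dots+f^{(i)}),\tag{11}$$
with $p^{(i)}$ being $r_i$-thin. The cost of stage $i$ is
$$A_i=c(f^{(i)})+\langle r_i,|\sigma^{(i)}|\rangle+\sum_vr_{i-1}(v)\big(|f^{(i)}|(\delta v)+|p^{(i)}(v)-p^{(i-1)}(v)|\big).$$

Take $(p,\sigma,h)$ from Lemma 5. Put $\sigma^{(i)}=\sigma$ and $E=c(h)+\langle r_i,|\sigma|\rangle+\sum_{i'<i}A_{i'}$. Comparing this description of $y$ with that of stage $i-1$, Lemma 2 gives $N_{r_{i-1}}(p-p^{(i-1)})=O(E)$.

An optimal plan moves part of $p$ onto some $p'\le p^{(i-1)}$ and drops the rest, $p''$. Put $p^{(i)}=p'+p''$. No mass moves farther than its dropping price. So the mass of $p^{(i)}$ in $B(v,r_i(v))$ came from $B(v,4r_i(v))$, and $p^{(i)}$ is $r_i$-thin. Applying Lemma 2 to the thin vector $p^{(i-1)}-p'$ gives $\langle r_{i-1},p^{(i-1)}-p'\rangle=O(E)$.

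Consequently $\xi=p^{(i-1)}+\sigma^{(i-1)}-p^{(i)}-\sigma^{(i)}$ satisfies $\langle r_{i-1},|\xi|\rangle=O(E)$. Also $\xi\equiv\partial h'$ for a known flow $h'$ of cost $O(E)$.

Cycle-round $h'$ together with its net inflows, and subtract the resulting integer flow. The difference $h''$ satisfies
$$\partial h''\equiv\xi,\qquad\mathbb Ec(h'')\le2c(h'),\qquad\mathbb E|\partial h''(v)|\le2|\xi(v)|.$$
Let $f^{(i)}$ be an optimal direct shipment with $\partial f^{(i)}=\partial h''$. Then $|f^{(i)}|(\delta v)=|\partial h''(v)|$, and (11) holds. These steps preserve half-integrality.

We have shown $\mathbb EA_i\le C_0(B_i+\sum_{i'<i}\mathbb EA_{i'})$, where $C_0\ge1$ is independent of $K$. Fix $K=2C_0+1$. Summing gives
$$\sum_iK^{-i}\,\mathbb EA_i=O(F(y)).\tag{12}$$
Add a stage $I+1$ with no flow, $p^{(I+1)}=0$ and $\sigma^{(I+1)}=p^{(I)}+\sigma^{(I)}$.

**Levels.** Stage $i\ge1$ has *started* at $v$ by level $j$ if $\lambda_j>20R_{i-1}(v)$. Put an edge $uv$ of $f^{(i)}$ into $f_j$ at the first level where $\lambda_j\ge d(u,v)$ and stage $i$ has started at both ends.

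If $i$ is the last stage started at $v$, put $p_j(v)=p^{(i)}(v)$. Let $\sigma_j(v)$ be $\sigma^{(i)}(v)$ plus the net inflow at $v$ of those edges of stages at most $i$ that have not yet been placed. The required congruence follows from (11).

Say that $b$ *sees* stage $i$ at $v$ if $R_{i-1}(v)<\pi_b(v)$. The scenarios that do so have total weight at most $K^{1-i}$, and none sees stage $I+1$. We will bound $\Theta_b$ by a constant times the sum of $c(g_b)$ and those terms of the $A_i$ that $b$ sees. An edge counts as seen if it is seen at either end. By (12), this suffices.

At a low point, every started stage is seen. The entry $\sigma^{(i)}(v)$ contributes to $\alpha_j$ only when $\lambda_j=O(R_i(v))$. An edge $uv$ of stage $i$ contributes only when $\lambda_j=O(d(u,v)+R_{i-1}(u)+R_{i-1}(v))$. The change $p^{(i)}(v)-p^{(i-1)}(v)$ contributes only when $\lambda_j=O(R_{i-1}(v))$. Geometric sums now bound the $\alpha_j$ terms.

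Let $q_b(v)$ be the least $p^{(i)}(v)$ over the stages seen at $v$ that have $R_i(v)\ge\pi_b(v)/4$. Put $q_b(v)=0$ if $\pi_b(v)=0$. At a low point, $p_j(v)-q_b(v)$ is a signed sum of changes in seen stages $i$, each with $\lambda_j\le80R_{i-1}(v)$. This bounds the terms $(p_j-q_b)^+$.

The vector $q_b$ is $(\pi_b/200)$-thin. To see this, take $v$ with $\pi_b(v)>0$ and the first $i$ with $R_i(v)\ge\pi_b(v)/2$. Throughout $B^\circ(v,\pi_b(v)/200)$, stage $i$ takes part in the minimum, so $q_b\le p^{(i)}$ there.

At each $v$, subtract $y\equiv\ell_b+\partial g_b$ from (11), taken at the last stage seen at $v$ (stage 0 if there is none). This writes $q_b-\ell_b\equiv e$. Besides $\partial g_b$, the vector $e$ has three kinds of terms, whose contributions to $\|e\|_{\pi_b}$ per unit are as follows.

- An entry $\sigma^{(i)}(v)$ of the last seen stage contributes at most $\pi_b(v)\le R_i(v)$.
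- A change of $p$ in a seen stage $i$ after the minimizing stage contributes at most $\pi_b(v)\le4R_{i-1}(v)$.
- An edge $uv$ of stage $i$ contributes at most $d(u,v)$ if it is seen at both ends. If it is seen only at $u$, it contributes at most $\pi_b(u)\le d(u,v)+R_{i-1}(v)$.

Lemma 2 gives $N_{\pi_b}(q_b-\ell_b)\le600\|e\|_{\pi_b}$, which completes the bound. ∎

### 4.4 Rounding

Both remaining steps round a circulation built from Lemma 6. Put $H=10^5$ and $\Lambda_j=H\lambda_j$.

We use two nested sequences of partitions of $V$, both starting from singletons at level 0. The *dust cells* carry $p_j$, and the *main cells* carry the rest. Each cell has a point called its *site*. At level $j$, a dust cell lies within $5\Lambda_j$ of its site, and a main cell within $5\lambda_j$. Dust cells are either *heavy* or *light*. The two lemmas below specify the partitions.

**The network.** A source sends $y(v)$ to each point $v$ through the tree of $\mathcal L$. Each cell $C$ of level $j\ge1$ has two nodes $C^-$ and $C^+$, joined by its *stem* $C^-\to C^+$. Its *exit* goes from $C^+$ to the minus node of its parent, or to the source if $j=J$.

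Point $v$ sends $p_0(v)$ to the minus node of its first dust cell, and the rest to that of its first main cell. At level $j$, add the following arcs.

- The flow $-f_j$ runs between the plus nodes of the main cells.
- For each $v$, an arc carries $|p_j(v)-p_{j-1}(v)|$ between its main and dust cells, in the direction of the change. If the dust cell is heavy, this arc joins the plus nodes. If it is light, the arc goes from the giver's minus node to the receiver's plus node, and is called a *transfer*.

Conservation determines the stems and exits. Those of a dust cell carry values in $[0,\bar p_j(C)]$, where $\bar p_j=\max(p_{j-1},p_j)$. Those of a main cell are within $\alpha_j(C)$ of integers.

Arcs between plus nodes are *side arcs*. First apply cycle rounding to cycles of side arcs alone, until the unrounded ones form a forest. Assign each forest arc to one of its ends, its *owner*, so that no cell owns two. Then round the whole circulation.

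Let $Y$ be the rounded vector entering the points. Let $\varepsilon$ denote the errors of the second step. By concavity, the bound on $\mathbb E|\varepsilon|$ still holds in terms of the original arc values.

**Potentials.** Fix a scenario $b$ and an outcome. Let $\phi$ attain $N(D_b-Y)$. It has $\min\phi=0$, since $D_b(V)<Y(V)$. Give point $v$ potential $\phi(v)$ and the source potential 0. For a level-$j$ cell with site $v$, give $C^-$ and $C^+$ the potentials
$$(\phi(v)-20\Lambda_j)^+\quad\text{and}\quad(\phi(v)-100\Lambda_j)^+.$$
These vanish at level $J$. The *drop* of an arc is the potential of its tail minus that of its head. By conservation,
$$N(D_b-Y)\le c(g_b)-\langle\phi,\ell_b\rangle+\sum\text{drop}\cdot\varepsilon,\tag{13}$$
where the sum omits the tree of $\mathcal L$. The arcs leaving the points contribute $O(|V|\Lambda_1)=O(F(y))$.

The radius bounds give two facts.

**(a)** Points' arcs, stems, exits and transfers have nonnegative drop. Call the open interval between the end potentials the arc's *range*. For a level-$j$ stem or exit of a cell containing $v$, or a transfer for $v$, every $s$ in the range satisfies
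$$15\Lambda_j\le\phi(v)-s\le2500\Lambda_j.$$

**(b)** A side arc has $|\text{drop}|\le10\Lambda_j$. If a cell's exit or owned arc has nonzero drop, then its stem has drop at least $70\Lambda_j$. So the absolute drops of these three arcs sum to at most 40 times the stem's drop.

**Lemma 7.** *Let $\kappa=2^{-15}$. One can round $y$ to $Y\in\kappa\mathbb Z^V$, without bias and to adjacent multiples on $\mathcal L$, with $\mathbb EF(Y)=O(F(y))$.*

*Proof.* Put $\eta=\vartheta/8$, so that $40\kappa\le\eta$.

**Main cells.** To form level $j$, repeatedly pick a remaining cell $C'$ of level $j-1$ with probability proportional to $\alpha_j(C')$. Pick arbitrarily if all these masses are zero. Merge into it all remaining cells whose sites are within $\lambda_j$ of its site, and keep that site. The new sites are more than $\lambda_j$ apart, and the radii are at most $2\lambda_j$.

Consider the step that removes a given cell $C'$. Let $\alpha$ be the remaining mass of the cells whose sites are within $\lambda_j$ of its site. If $\alpha>0$, then $C'$ is the pick with probability $\alpha_j(C')/\alpha$, and in that case it collects mass $\alpha$. Hence
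$$\text{the expected }\alpha_j\text{-mass collected at the site of }C'\text{ is at most }\alpha_j(C').\tag{14}$$

**Dust cells.** The *kernel* of a site of level $j-1$ is the union of the dust cells whose sites are within $\Lambda_j$ of it. Among the sites whose kernels have $\bar p_j$-mass at least $\eta$, choose a maximal set at pairwise distances above $4\Lambda_j$.

Merge each cell whose site is within $4\Lambda_j$ of a chosen site into the nearest one. The resulting cells are heavy, and each contains its kernel. All other cells stay unchanged and are light. The light cells meeting any ball of radius $\Lambda_j/10$ have total $\bar p_j$-mass below $\eta$, since they all lie in the kernel of any one of them.

**Accounts.** Write $\pi=\pi_b$. With $u$ ranging over the terminals of $\ell_b$, let
$$\chi(v)=\max_u\big(\phi(u)-H\max\{d(v,u),\pi(u)\}\big)^+,\qquad\chi_u=(\phi(u)-H\pi(u))^+.$$
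Let $u(v)$ be a maximizer. We have $\chi\ge\chi_u$ on the ball of $u$. Also $\phi-\chi$ is $(H+1)$-Lipschitz, and $0\le\phi-\chi\le2(H+1)\pi$. Therefore
$$\vartheta\sum_u\chi_u+\langle\phi-\chi,q_b\rangle\le\langle\phi,\ell_b\rangle+O(\Theta_b).\tag{15}$$

We open two kinds of accounts, whose funds are densities in a height $s$.

- A *terminal account* $(u,s)$, for $0<s\le\chi_u$, holds $\vartheta$.
- A *point account* $(v,s)$, for $s>\chi(v)$ in the range of the stem or exit of the level-$j$ dust cell of $v$, holds $\bar p_j(v)$.

The ranges belonging to one point $v$ are disjoint and lie below $\phi(v)$. By (a), $v$ has an account at level $j$ only if it is low there. So the excess of $\bar p_j$ over $q_b$ adds $O(\Theta_b)$. By (15), the total funds are at most $\langle\phi,\ell_b\rangle+O(\Theta_b)$.

A charge made at $(v,s)$ with $s\le\chi(v)$ is passed to the terminal account $(u,s)$, where $u=u(v)$. If the charge comes from level $j$, then (a) gives
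$$H\,d(v,u)\le\phi(u)-s\le d(v,u)+2500\Lambda_j.$$
Thus $d(v,u)\le\Lambda_j/10$ and $14\Lambda_j\le\phi(u)-s\le2501\Lambda_j$. In particular, each terminal account is charged from at most two levels.

**Paying for the arcs of level $j$.**

1. *Light cells.* The stem and exit have $\varepsilon\le\bar p_j(C)$. Charge $\bar p_j(v)$ at $(v,s)$, for each $v\in C$ and each $s$ in their ranges. A terminal account receives at most $\eta$.

2. *Transfers.* Those at low points cost $O(\Theta_b)$ over all levels. At any other point, the range lies below $\chi(v)$ by (a), and $\varepsilon\le\bar p_j(v)$. Charge as in case 1. A terminal account receives at most another $\eta$.

3. *Heavy cells.* By (b), it suffices to pay $40\kappa$ at each height $s$ in the stem's range. If $\chi<s$ on the whole kernel, its point accounts hold at least $\eta$ and pay. Otherwise charge at a kernel point with $\chi(v)\ge s$. Then $u(v)$ is within $2\Lambda_j$ of the site, so at most one heavy cell charges a given terminal.

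4. *Main cells whose site $v$ has $\pi(v)\le\lambda_j/10$.* The stem's range lies below $\chi(v)$. Charge $40\kappa$ at each of its heights. If any charge is made, then $(H-1)d(v,u(v))\le2(H+1)\pi(v)$, so $d(v,u(v))\le0.3\lambda_j$. At most one such cell charges a given terminal.

5. *Other main cells.* Their three arcs cost $O(\lambda_j\alpha_j(C))$ in expectation. The level-$(j-1)$ cell with the same site has radius at most $\lambda_j/50$, so all its points are low at level $j$. By (14), the expected total over all levels is $O(\Theta_b)$.

No point account is used twice. A terminal account pays at most $2(2\eta+80\kappa)\le\vartheta$. So (13) gives
$$\mathbb EN(D_b-Y)\le c(g_b)+O(\mathbb E\Theta_b+F(y)).$$
Summing with the weights $w_b$ proves the lemma. ∎

**Lemma 8.** *If $y$ is half-integral, one can round it to $Y\in\mathbb Z^V$, without bias and to adjacent integers on $\mathcal L$, with $\mathbb EF(Y)=O(F(y))$.*

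*Proof.* Now $p_j=0$, so we omit the dust cells. All arc values are half-integral, and $|\varepsilon|\le1/2$.

At level $j$, choose as *hubs* a maximal set of points with $\alpha_j>0$ at pairwise distances above $\lambda_j$. Assign each level-$(j-1)$ cell that comes within $\lambda_j$ of a hub to its nearest hub. The other cells stay unchanged. Their arcs are integral and have no error.

Join two hubs if an edge of $f_j$ connects their regions. Partition each nontrivial component of this graph into stars with at least two hubs, using a minimal edge cover. Each star, and each isolated hub, gives one cell, sited at its central hub.

By induction, the cells have radius at most $5\lambda_j$. In particular, the earlier cells have diameter at most $\lambda_j/10$, so the region of each hub contains its ball of radius $\lambda_j/4$.

If a cell has a hub $v$ that is low for $b$, then $\alpha_j(v)\ge1/2$. Its three arcs cost $O(\lambda_j\alpha_j(v))$. These costs total $O(\Theta_b)$.

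In any other cell with hubs, the region of each hub has positive $\ell_b$-mass, which is then at least $1/2$. Telescoping the potentials gives
$$\langle\phi,\ell_b\rangle\ge\sum_C\ell_b(C)\,(\text{stem drop}+\text{exit drop}).$$
Half a unit of $\ell_b(C)$ pays for the errors on the stem and exit. A cell that owns a side arc has at least two hubs. Its second half unit pays for that arc by (b). Now (13) completes the proof as before. ∎

*Proof of Theorem 3.* Algorithm 2 applies Lemma 7 once and Lemma 8 fifteen times. The scaled scenarios are integer vectors. Each step is unbiased and loses a constant factor in $F$. Each step also keeps the sum over every $S\in\mathcal L$ between $\lfloor y(S)\rfloor$ and $\lceil y(S)\rceil$. ∎

## 5 DISCUSSION

We showed that $\boldsymbol\tau$-ratio fair $k$-median with disjoint groups has a constant-factor approximation, however many clusters and groups there are.

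The same proof handles per-group upper bounds $U_a$ in place of lower bounds, when $kU_a\ge|X_a|$. The cost is then $\sum_aU_aN(\nu_a/U_a-z)$, and Theorems 2 and 3 apply without the change of sign. With one group, this is uniform capacitated $k$-median without violations.

Our constant is very large and the algorithm uses the ellipsoid method, so the result concerns approximability rather than practical speed. We have not treated $k$-means, overlapping groups, or lower and upper bounds imposed together. These cases, and a simple algorithm with a small constant, are natural next questions.
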